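# Minimax-Optimal Safe PAC-MDP Exploration Using Analogies

Claude

*Autonomous unpublished manuscript*

## Abstract

Roderick, Nagarajan and Kolter showed that analogies between state-action pairs let an agent learn an unknown stochastic MDP without ever taking a dangerous action. We determine the sample complexity of this problem up to logarithmic factors. Let $h=1/(1-\gamma)$, let $\tau$ bound the nonzero transition probabilities from below, and let $H_{\rm com}$ be the communication time. The minimax number of $\epsilon$-suboptimal steps is

$$\tilde\Theta\left(|S||A|\left(\frac{H_{\rm com}}{\tau}+\frac{\min\{H_{\rm com},h\}\,h^2}{\epsilon^2}\right)\right),$$

where the lower bound needs mild conditions on the parameters. We also relax the required accuracy of analogies from $\tau/4$ to anything below $\tau$, which is sharp. Our main tool is a learner that tests its transition estimates on held-out data and discards those that fail. In ordinary discounted MDPs it has sample complexity $\tilde O(|S||A|h^3/\epsilon^2)$ for every $\epsilon\in(0,h]$. To our knowledge, this rate was previously known only for $\epsilon$ shrinking with the number of states.

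## 1 Introduction

Suppose you are learning to land an aircraft on a carrier. You begin ashore, on a runway with a deck painted on it, where an overshoot costs nothing. Practice has to answer two questions: can a given maneuver ever carry you past the painted line, and which of the maneuvers that cannot is best? How much practice does each question require?

Roderick et al. (2021) formalized this kind of learning. Their algorithm, Analogous Safe-state Exploration (ASE), is safe along its whole trajectory with high probability. With $\bar H=\max\{H_{\rm com},h\}$, their main theorem bounds its number of $\epsilon$-suboptimal steps by

$$\tilde O\left(|S|^2|A|\,\frac{h\bar H}{\epsilon}\left(\frac1{\tau^2}+\frac{h^4}{\epsilon^2}+\bar H^4\right)\right).\tag{1}$$

This paper makes three contributions. First, we give an algorithm, Survey-and-Audit Exploration (SAE), that attains the rate in the abstract under weaker assumptions. It divides the first term of (1) by at least $|S|h/(\epsilon\tau)$, divides the second by at least $|S|h^3/\epsilon$, and removes the third. Second, we prove that both remaining terms are necessary. Third, we remove the restriction on $\epsilon$ from the optimal PAC-MDP bound for unconstrained MDPs. Our first result depends on this, because existing learners pay an additional term that can dominate.

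## 2 Related Work

**Safe reinforcement learning.** The closest work is Roderick et al. (2021), from which we take the model and the idea of transferring supports along analogies. We know of no improvement to (1), and no lower bound, in their model. Wachi and Sui (2020) and Murali et al. (2026) first grow a safe region and then optimize inside it, as we do, but their transitions are known and deterministic. Wendl et al. (2026) allow unknown dynamics and constrain expected cost. Our first phase gathers samples by optimistic navigation, following Tarbouriech et al. (2021).

**PAC-MDP learning.** Lattimore and Hutter (2012) proved a lower bound of order $|S||A|h^3/\epsilon^2$ for unconstrained MDPs. The table lists upper bounds for general transitions, without logarithms.

| Source | Sample complexity |
|---|---|
| Lattimore and Hutter (2012) | $\lvert S\rvert^2\lvert A\rvert h^3/\epsilon^2$ |
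| Zhang, Zhou and Ji (2021) | $\lvert S\rvert\lvert A\rvert h^{5.5}/\epsilon^2$ |
| Zhang, Zhou and Ji (2021) | $\lvert S\rvert\lvert A\rvert h^3/\epsilon^2$ if $\epsilon\le1/\mathrm{poly}(\lvert S\rvert,\lvert A\rvert,h)$ |
| Ma and Lee (2026) | $\lvert S\rvert\lvert A\rvert h^3/\epsilon^2+\lvert S\rvert^2\lvert A\rvert h^2/\epsilon$ |
| Theorem 2 | $\lvert S\rvert\lvert A\rvert h^3/\epsilon^2$ for all $\epsilon\le h$ |

The infinite-horizon regret bounds of Zamir et al. (2026) also have a lower-order term that grows with the support size. Zhang et al. (2024) removed such a term for episodic MDPs with separate dynamics at each step. Their proof uses independence between steps, which a discounted MDP lacks. Zurek and Chen (2024) obtained span-dependent rates like ours with a generative model.

**Techniques.** We use the monotone bonus of Zhang, Ji and Du (2021) and solve for its fixed point, as Zamir et al. (2026) do. Bounding cumulative variance by the span also appears in the latter work. The leave-one-out argument is due to Agarwal et al. (2020), and Li et al. (2024) applied it to penalized operators. The union bound over update schedules is from Zhang et al. (2024). Capping the uncertainty of a trajectory at one resembles the marking device of Huang and Cheng (2026). The new ingredient is the discarding rule and its analysis in Lemma 7, which is in the spirit of the resampling argument of Moser and Tardos (2010).

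## 3 Problem Setup

The MDP $\langle S,A,R,T,\gamma\rangle$ is finite and starts at $s_{\rm init}$. The rewards $R\in[-1,1]$ are known, and a negative reward signals danger. The transitions $T$ are unknown. We write $z=(s,a)$ for a pair, and $T_zv$ and $\sigma_z(v)$ for the mean and standard deviation of $v(s')$ when $s'\sim T(z,\cdot)$.

**Analogies.** The agent knows maps $\alpha$ and $\Delta$ such that, for all pairs $z,\tilde z$,

$$\sum_{s'}\big|T(z,s')-T(\tilde z,\alpha(z,s',\tilde z))\big|\le\Delta(z,\tilde z).$$

We call $\tilde z$ a *proxy* of $z$ if $\tilde z=z$ or $\Delta(z,\tilde z)<\tau$.

**State-action sets.** For $Z\subseteq S\times A$, write $s\in Z$ if $Z$ contains a pair at $s$. Let $\Pi(Z)$ be the policies that play pairs of $Z$ at all such states. The set $Z$ is *closed* if all possible successors of its pairs are in $Z$. A closed set is *safe* if its rewards are nonnegative. It is *communicating* if its pairs give a path of positive probability from any of its states to any other. Equivalently, each of its states is reached almost surely by some policy in $\Pi(Z)$ (Roderick et al., 2021, Fact 2).

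**Safety.** The agent is given an initial set $Z_0$. Let $Z_{\rm safe}$ consist of the pairs from which some policy almost surely reaches $Z_0$ and never meets a negative reward. This is a safe set (Roderick et al., 2021, Fact 3). Let $V^*$ be the optimal value function of the MDP restricted to $Z_{\rm safe}$.

**Safe-PAC-MDP.** For an algorithm $\mathcal A$ with history $p_t$, let $V^{\mathcal A}(p_t)=\mathbb E[\sum_{j\ge0}\gamma^jR(z_{t+j})\mid p_t]$. Step $t$ is *$\epsilon$-suboptimal* if $V^{\mathcal A}(p_t)<V^*(s_t)-\epsilon$.

**Definition 1.** $\mathcal A$ is *Safe-PAC-MDP with sample complexity $N$* if, with probability at least $1-\delta$, it never receives a negative reward and has at most $N$ $\epsilon$-suboptimal steps.

### 3.1 Assumptions

**Assumption 1.** $Z_0$ is safe and communicating, and $s_{\rm init}\in Z_0$.

**Assumption 2.** $Z_{\rm safe}$ is communicating.

**Assumption 3.** For every communicating $Z$ and $s'\in Z$, some policy in $\Pi(Z)$ reaches $s'$ within $H_{\rm com}\ge1$ steps with probability at least $1/2$, from every state of $Z$.

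**Assumption 4.** Every nonzero transition probability is at least a known $\tau>0$.

**Assumption 5.** Let $Z\supseteq Z_0$ be safe, and let $z\in Z_{\rm safe}\setminus Z$ be a pair at a state of $Z$. Then some policy in $\Pi(Z_{\rm safe})$ almost surely returns to a state of $Z$ after $z$ is played, in such a way that $z$ and every pair that can be played before the return have proxies in $Z$.

These are the assumptions of Roderick et al., except that their fifth requires $\Delta\le\tau/4$. Unlike ASE, our algorithm does not need to know $H_{\rm com}$.

## 4 Survey-and-Audit Exploration

SAE runs Algorithm 1 to find the safe set, and then runs Algorithm 2 on that set with fresh data. Appendix B specifies the parameters $m,J,\ell$ and the trips.

**How SAE finds the safe set.** Let $Z$ be safe and communicating. Consider the communicating sets that contain $Z$ and whose pairs all have nonnegative reward and a proxy in $Z$. They are closed under unions, so there is a largest one, $\mathrm{Ext}(Z)$. By Lemma 1, it can be computed from the supports of the pairs in $Z$, as a maximal end component (de Alfaro, 1997).

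> **Algorithm 1 (Survey).** Set $\hat Z=Z_0$.
> 1. While some pair of $\hat Z$ has been played fewer than $m$ times, call the states of such pairs *targets*. At a target, play such a pair. Elsewhere, make one *trip* toward the targets inside $\hat Z$.
> 2. Compute $\mathrm{Ext}(\hat Z)$ from the observed supports. If it equals $\hat Z$, stop. Otherwise replace $\hat Z$ by it and go to 1.

**Estimates maintained by SAE.** From now on only pairs of the surveyed set are allowed. Each pair $z$ has a buffer and a *level* $j\in\{0,\dots,J\}$. At level $j\ge1$ it also holds a *batch*, consisting of a training sample $X_z$ and an audit sample $Y_z$ of $n=2^{j-1}$ successors each.

For a sample $X$ of size $n$ and $v\in[0,h]^S$, let $\mu_X(v)$ and $\sigma_X(v)$ be the mean and standard deviation of $v$ under the empirical distribution. Define

$$U_X(v)=\mu_X(v)+\max\left\{3\sigma_X(v)\sqrt{\ell/n},\ 9h\ell/n\right\}.$$

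The optimistic values are the unique solution (Lemma 5) of

$$V(s)=\max_aQ(s,a),\qquad Q(z)=\begin{cases}h&\text{at level }0,\\ \min\{h,\ R(z)+\gamma U_{X_z}(V)\}&\text{otherwise.}\end{cases}\tag{2}$$

As in Roderick et al., we assume that fixed points are computed exactly. The audit samples do not enter (2). A batch $(X,Y)$ *passes the audit* if

$$U_X(V)\le\mu_Y(V)+6\sigma_Y(V)\sqrt{\ell/n}+31h\ell/n.\tag{3}$$

> **Algorithm 2 (Audit).** Start with all levels $0$ and all buffers empty. At each step:
> 1. Play a pair $z$ that is greedy for $Q$. If its level $j$ is below $J$, append the successor to its buffer.
> 2. If that buffer now has $2^{j+1}$ entries, *promote* $z$: raise its level by one, replace its batch by the two halves of the buffer, empty the buffer, and solve (2).
> 3. While some batch fails (3), *reset* the first such pair: delete its batch, empty its buffer, set its level to $0$, and solve (2) again.

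Ties are broken in a fixed order.

## 5 Theoretical Results

**Theorem 1.** *Under Assumptions 1–5, for all $\epsilon,\delta\in(0,1]$, SAE is Safe-PAC-MDP with sample complexity*

$$O\left(|Z_{\rm safe}|\left(\frac{H_{\rm com}}{\tau}\Lambda^2+\frac{\min\{H_{\rm com},h\}h^2}{\epsilon^2}\Lambda^4\right)\right),\qquad\Lambda=\ln\frac{e|S||A|H_{\rm com}h}{\tau\epsilon\delta}.$$

The second term comes from a result that needs none of the five assumptions.

**Theorem 2.** *Consider any finite discounted MDP with $K$ state-action pairs and known rewards in $[0,1]$. Let $V^*$ be its optimal value function and $B=\max V^*-\min V^*\le h$. For all $\epsilon\in(0,h]$ and $\delta\in(0,1]$, with probability at least $1-\delta$, Algorithm 2 has*

$$O\left(\frac{Kh^2(B+\epsilon)}{\epsilon^2}\ln^4\frac{eKh^2}{\epsilon\delta}\right)$$

*$\epsilon$-suboptimal steps. The same bound holds if $V^{\mathcal A}(p_t)$ is replaced by the value at $s_t$ of the current greedy policy. The algorithm does not need to know $B$.*

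Theorem 1 can be improved only by logarithmic factors.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $|S|,|A|\ge2$, $\tau\le1/4$, $\epsilon\le1$ and $\delta\le c$. Suppose that $|S|\ge C\ln H_{\rm com}$ and $\min\{H_{\rm com},h\}\ge C\ln|S|$. If an algorithm is Safe-PAC-MDP with sample complexity $N$ on all instances satisfying Assumptions 1–5 with these parameters, then*

$$N\ge c\,|S||A|\left(\frac{H_{\rm com}}\tau+\frac{\min\{H_{\rm com},h\}h^2}{\epsilon^2}\right).$$

The hard instances use only exact analogies, so they also satisfy the original fifth assumption. Comparing Theorems 2 and 3 shows that the term $|S||A|H_{\rm com}/\tau$ is the price of safety.

**Proposition 4.** *Let $\tau\le1/2$, $\delta<1/2$ and $\epsilon<\gamma h$. If the proxies in Assumption 5 are only required to satisfy $\Delta\le\tau$, then no algorithm is Safe-PAC-MDP with finite sample complexity.*

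## 6 Conclusion

In the worst case, safe exploration with analogies costs the time needed to identify supports plus the time needed to learn values in a known safe set. We have not optimized the logarithmic factors, including those in $1/\delta$. SAE also gives up the goal-directed expansion of ASE, so it may be slower on easy instances, and we report no experiments. Combining that guidance with the minimax rate remains open.

## A Notation and useful facts

Let $X$ consist of $n$ independent draws from $T(z,\cdot)$, and let $v\in[0,h]^S$. For $x\ge1$, call $X$ *$x$-typical for $v$* if

$$|\mu_X(v)-T_zv|\le\sigma_z(v)\sqrt{2x/n}+hx/n\quad\text{and}\quad|\sigma_X(v)-\sigma_z(v)|\le2h\sqrt{x/n}.$$

**Fact 1.** *For fixed $v$, the sample is $x$-typical with probability at least $1-4e^{-x}$.*

*Proof.* By Bernstein's inequality, the first condition fails with probability at most $2e^{-x}$. The second is trivial for $n=1$. For $n\ge2$, Theorem 10 of Maurer and Pontil (2009) states that

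$$\big|\sqrt{n/(n-1)}\,\sigma_X(v)-\sigma_z(v)\big|\le h\sqrt{2x/(n-1)}$$

with probability at least $1-2e^{-x}$. This implies $|\sigma_X(v)-\sigma_z(v)|\le h\sqrt{2x/n}+h/(2n)\le2h\sqrt{x/n}$. ∎

**Fact 2.** *Let $G_j\in[0,b]$ be an adapted process and $\nu$ a bounded stopping time. With subscripts denoting conditioning on the past,*

$$\mathbb E\sum_{j<\nu}\mathrm{Var}_j(G_{j+1})\le\mathbb EG_\nu^2+2b\,\mathbb E\sum_{j<\nu}(G_j-\mathbb E_jG_{j+1})^+.$$

*Proof.* Sum the identity $\mathrm{Var}_j(G_{j+1})=\mathbb E_jG_{j+1}^2-G_j^2+(G_j+\mathbb E_jG_{j+1})(G_j-\mathbb E_jG_{j+1})$. ∎

**Fact 3.** *Let $(\mathcal G_i)$ be a filtration and let $\psi_i\in[0,1]$ be $\mathcal G_{i+1}$-measurable. With probability at least $1-\delta$, for all $I$,*

$$\sum_{i\le I}\mathbb E[\psi_i\mid\mathcal G_i]\le2\sum_{i\le I}\psi_i+2\ln(1/\delta).$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le I}(\tfrac12\mathbb E[\psi_i\mid\mathcal G_i]-\psi_i)$ is a supermartingale. Apply Ville's inequality. ∎

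## B Methodology

Put $\delta_0=\delta/7$.

**Survey parameters.** Let $m=\lceil\tau^{-1}\ln(|S||A|/(\tau\delta_0))\rceil$ and $\lambda_n=\ln(4|S|^2|A|n^2/\delta_0)$. Suppose $z$ has been played $n$ times, with empirical distribution $\hat T(z,\cdot)$. Let $\mathcal C(z)$ be the set of distributions $q$ on its observed successors such that

$$\Big|\sqrt{q(s')}-\sqrt{\hat T(z,s')}\Big|\le\sqrt{\lambda_n/n}\quad\text{for all }s'.$$

**Trips.** A trip freezes the counts, the targets and the sets $\mathcal C(z)$ at its start. At targets, put $u_k=1$ for all $k$. At other states of $\hat Z$, put $u_0=0$ and

$$u_{k+1}(s)=\max_{a:(s,a)\in\hat Z}\ \max_{q\in\mathcal C(s,a)}q\cdot u_k.$$

The trip chooses the least $k$ with $u_k\ge1/2$ at the current state. It follows the maximizing $k$-step policy until it hits a target or has taken $k$ steps. If wrong estimates make an instruction of SAE impossible to carry out, the agent acts arbitrarily.

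**Audit parameters.** For an MDP with $K$ pairs, put

$$L=3JK,\qquad\ell=6J\ln(3K)+\ln(1/\delta_0),$$

where $J$ is the least positive integer with $2^J\ge2^{20}L\ell h^4/\epsilon^2$. The analysis also uses $\epsilon_0=\epsilon/20$ and $H=\lceil h\ln(h/\epsilon_0)\rceil$, so that $h\gamma^H\le\epsilon_0$. With $\Lambda'=\ln(eKh^2/(\epsilon\delta))$, we have $J=O(\Lambda')$, $\ell=O(\Lambda'^2)$ and $H=O(h\Lambda')$.

## C Proof Outline

**Establishing safety.** Safety depends only on supports, and $\tilde O(1/\tau)$ samples reveal a support. In expectation, each trip makes constant progress, either by hitting a target or by sampling poorly estimated pairs. Both kinds of progress are limited.

**Bounding the resets.** The function $V$ depends on the samples used to evaluate it. A leave-one-out argument handles this for a fixed schedule of updates. The schedule is adaptive, however, and there are $\exp(\tilde O(K))$ possible schedules. A single failed audit is not unlikely enough to survive a union bound over them, but $K$ failed audits are. Their probabilities multiply because a discarded batch cannot affect any later audit in a fixed schedule.

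**Counting suboptimal steps.** The audit bounds each Bellman error by an error of an audit sample. For a fixed schedule these samples are independent of $V$, so their errors are small in total. Each suboptimal step uses a definite share of this total.

## D Proofs

We first derive Theorem 1, and then prove the results it uses.

**Proof of Theorem 1.**

*Safety.* By Lemmas 2 and 4, with probability at least $1-3\delta_0$ the survey plays only safe pairs and returns $Z_{\rm safe}$ within $O(|Z_{\rm safe}|H_{\rm com}\Lambda^2/\tau)$ steps. This event is determined when the survey ends. Given it, Algorithm 2 stays in the safe set $Z_{\rm safe}$ forever.

*Sample complexity.* Count every survey step as suboptimal. For the remaining steps, apply Theorem 2 to the MDP restricted to $Z_{\rm safe}$. Its proof has failure probability $4\delta_0$, so the total is $\delta$.

It remains to bound $B$. By Assumptions 2 and 3, any $s'\in Z_{\rm safe}$ can be reached from any $s\in Z_{\rm safe}$ in a random time $\vartheta$ with $\mathbb E\vartheta\le2H_{\rm com}$. Hence

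$$V^*(s)\ge\mathbb E[\gamma^\vartheta]V^*(s')\ge(1-\mathbb E\vartheta/h)V^*(s')\ge V^*(s')-2H_{\rm com}.$$

Thus $B+\epsilon\le3\min\{H_{\rm com},h\}$, which gives the theorem. ∎

### D.1 Proofs about Algorithm 1

**Lemma 1.** *If $\Delta(z,\tilde z)<\tau$, then $T(z,s')>0$ if and only if $T(\tilde z,\alpha(z,s',\tilde z))>0$.*

*Proof.* The two numbers lie in $\{0\}\cup[\tau,1]$ and differ by less than $\tau$. ∎

Let $Z_\infty$ be the limit of the increasing sequence $Z_0,\mathrm{Ext}(Z_0),\mathrm{Ext}(\mathrm{Ext}(Z_0)),\dots$

**Lemma 2.** $Z_\infty=Z_{\rm safe}$.

*Proof.* The set $Z_\infty$ is safe and communicating and contains $Z_0$. From any of its pairs, the agent can almost surely reach a state of $Z_0$ within $Z_\infty$ and then stay in $Z_0$. So $Z_\infty\subseteq Z_{\rm safe}$.

Suppose the inclusion is strict. Since $Z_{\rm safe}$ is communicating and $Z_\infty$ is closed, some $z\in Z_{\rm safe}\setminus Z_\infty$ has its state in $Z_\infty$. Let $\tilde Z$ consist of $z$ and the pairs that can be played before the return in Assumption 5. Then $Z_\infty\cup\tilde Z$ is closed. Each new state is reachable through $z$ and has a path back, so the union is communicating. Its pairs have nonnegative rewards and proxies in $Z_\infty$. Hence $z\in\mathrm{Ext}(Z_\infty)=Z_\infty$, a contradiction. ∎

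This is the only essential use of Assumptions 2 and 5. Without them, Theorem 1 holds with $Z_\infty$ in place of $Z_{\rm safe}$.

Call the estimates *valid* at a given time if, up to that time, every pair played at least $m$ times has shown its whole support and has satisfied $T(z,\cdot)\in\mathcal C(z)$. While they are valid, Lemma 1 shows that $\hat Z$ is a term of the sequence above, so the agent stays in it.

Give each step of a trip the weight $w=16\lambda_n/(\tau n)$, where $n\ge m$ is the frozen count of the pair played. Define the trip's *progress* to be $\psi=1$ if it hits a target, and $\psi=\min\{1,\sum w\}$ otherwise.

**Lemma 3.** *If the estimates are valid at the start of a trip, then its horizon is at most $H_{\rm com}$ and its conditional expected progress is at least $1/10$.*

*Proof.* By induction, $u_k$ is at least the best true probability of hitting a target within $k$ steps inside $\hat Z$. Assumption 3 therefore gives $k\le H_{\rm com}$.

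Let $q\in\mathcal C(z)$, $p=T(z,\cdot)$ and $e=\sqrt q-\sqrt p$. The support has at most $1/\tau$ states, so $\|e\|_2^2\le4\lambda_n/(\tau n)=w/4$. For $v\in[0,1]^S$, Cauchy–Schwarz gives

$$(q-p)\cdot v=\sum_{s'}\big(2e(s')\sqrt{p(s')}+e(s')^2\big)\big(v(s')-T_zv\big)\le\sigma_z(v)\sqrt w+w.$$

Index time from the start of the trip, and let $G_j=u_{k-j}(s_j)$. The last display shows that

$$G_j-\mathbb E_jG_{j+1}\le\sqrt{w_j\mathrm{Var}_j(G_{j+1})}+w_j.$$

Let $\nu$ be the first $j$ at which the trip has ended or $w_0+\dots+w_j\ge1$. In either case $G_\nu\le\psi$ and $\sum_{j<\nu}w_j\le\psi$. Put $y=\mathbb E\psi$ and $\Phi=\mathbb E\sum_{j<\nu}(G_j-\mathbb E_jG_{j+1})^+$. Cauchy–Schwarz and Fact 2 give $\Phi\le\sqrt{y(y+2\Phi)}+y$, so $\Phi\le4y$. Finally, $1/2\le G_0\le\mathbb EG_\nu+\Phi\le5y$. ∎

**Lemma 4.** *With probability at least $1-3\delta_0$, the survey plays only pairs of $Z_\infty$ and returns $Z_\infty$ within $O(|Z_\infty|H_{\rm com}\Lambda^2/\tau)$ steps.*

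*Proof.* The probability that some pair misses a successor in its first $m$ samples is at most $|S||A|\tau^{-1}e^{-m\tau}\le\delta_0$. Next, Chernoff's bound and $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$ give

$$\mathrm P\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{\lambda_n/n}\big)\le2e^{-\lambda_n}$$

for an empirical frequency $\hat p$ based on $n$ samples. The sum over $z,s',n$ is at most $\delta_0$. So the estimates are always valid with probability at least $1-2\delta_0$. Assume this, together with Fact 3 at level $\delta_0$ for the progress of successive trips.

Let $K=|Z_\infty|$. The first $I$ trips end by time $t_I=IH_{\rm com}+Km$. We bound their total progress in three parts.

- At most $Km$ trips hit a target, because each hit is followed by a play of a pair with count below $m$.
- At most $K\log_2t_I$ trips double the count of a pair they play.
- In any other trip, the $i$-th play of a pair has frozen count at least $i/2$. These trips have total weight at most $32K\lambda_{t_I}(1+\ln t_I)/\tau$.

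Lemma 3 and Fact 3 now give

$$I/10\le2K\big(m+\log_2t_I+32\lambda_{t_I}(1+\ln t_I)/\tau\big)+2\ln(1/\delta_0).$$

The right side is $O(K(\Lambda+\ln I)^2/\tau)$, so $I=O(K\Lambda^2/\tau)$. The survey thus ends within the stated time, and it can end only at $Z_\infty$. ∎

### D.2 Proofs about Algorithm 2

In this subsection and the next, the MDP is that of Theorem 2.

**Lemma 5.** *For $v,v'\in[0,h]^S$, we have $\min(v'-v)\le U_X(v')-U_X(v)\le\max(v'-v)$. Consequently the operator in (2) is a monotone $\gamma$-contraction of $[0,h]^S$. If every training sample held is $\ell$-typical for $V^*$, its fixed point satisfies $V\ge V^*$.*

*Proof.* Let $\theta=\ell/n$, and let $\hat p$ be the empirical distribution of $X$. Along the segment from $v$ to $v'$, the function $\sigma_X$ is convex, so $\sigma_X\le3h\sqrt\theta$ holds on an interval. There $U_X$ equals $\mu_X$ plus a constant. At any other point $u$ of the segment, the gradient of $U_X$ has entries

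$$\hat p(s)\left(1+3\sqrt\theta\,\frac{u(s)-\mu_X(u)}{\sigma_X(u)}\right).$$

These are nonnegative and sum to one. Integrating along the segment proves the first claim, and the second follows.

If $X$ is $\ell$-typical for $V^*$, then

$$T_zV^*\le\mu_X(V^*)+\sigma_X(V^*)\sqrt{2\theta}+4h\theta\le U_X(V^*),$$

because a maximum of two numbers is at least their average. So the operator maps $V^*$ to a function that is at least $V^*$. Iterating gives $V\ge V^*$. ∎

**Lemma 6.** *Fix the levels of all pairs, and the batches of all pairs other than $z$. Draw the batch $(X,Y)$ of $z$ independently from $T(z,\cdot)$, and let $V$ solve (2). This batch fails the audit with probability at most $p:=8\cdot2^Je^{-\ell}$.*

*Proof.* For $u\in[0,h]$, let $V^u$ solve (2) with $Q(z)$ replaced by the constant $u$. Then $V^u$ does not depend on $(X,Y)$, and $V=V^{Q(z)}$ by uniqueness. Moreover,

$$\|V^u-V^{u'}\|_\infty\le\max\{|u-u'|,\ \gamma\|V^u-V^{u'}\|_\infty\},$$

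so $u\mapsto V^u$ is 1-Lipschitz.

Consider the $n+1\le2^J$ grid points $u\in\{0,h/n,\dots,h\}$. By Fact 1, with probability at least $1-p$, both $X$ and $Y$ are $\ell$-typical for all the corresponding functions $v=V^u$. For each such $v$, with $\theta=\ell/n$,

$$\begin{aligned}U_X(v)&\le T_zv+(3+\sqrt2)\sigma_z(v)\sqrt\theta+10h\theta\\&\le\mu_Y(v)+6\sigma_z(v)\sqrt\theta+11h\theta\\&\le\mu_Y(v)+6\sigma_Y(v)\sqrt\theta+23h\theta.\end{aligned}$$

One of these functions satisfies $\|V-v\|_\infty\le h/n\le h\min\{\theta,\sqrt\theta\}$. The maps $U_X$, $\mu_Y$ and $\sigma_Y$ are 1-Lipschitz. Replacing $v$ by $V$ therefore costs at most $8h\theta$, which yields (3). ∎

**Tapes and logs.** For each pair $z$ and each $k\ge1$, draw an independent infinite *tape* of independent samples from $T(z,\cdot)$. When the buffer of $z$ has been emptied $k-1$ times, plays of $z$ read successive entries of its $k$-th tape. No entry is read twice, so the trajectory has the correct law.

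The *log* of a run is its sequence of promotions and resets, a word over $2K$ letters. Call a word *admissible* if it promotes only pairs below level $J$ and resets only pairs above level $0$.

A fixed admissible word $\omega$ specifies, after each prefix, which tape entries form the training and audit samples of each pair. Distinct promotions use distinct tapes. Let $V^{\omega,i}$ solve (2) for the batches specified after $i$ letters. This is a function of the tapes, defined whether or not $\omega$ occurs. If the log begins with $\omega$, it is the function the algorithm computes after $i$ letters.

An admissible word with $r\le K$ resets has at most $J(K+r)$ promotions, and so has length at most $L$. There are at most $(3K)^L$ words of length at most $L$.

**Lemma 7.** *With probability at least $1-\delta_0$, there are fewer than $K$ resets in the entire run.*

*Proof.* Fix an admissible word $\omega$ with exactly $K$ resets, at positions $i_1<\dots<i_K$. Let $b_r$ be the batch deleted at position $i_r$. Let $E_r$ be the event that $b_r$ fails (3) against $V^{\omega,i_r-1}$. If the log begins with $\omega$, then all of $E_1,\dots,E_K$ occur.

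By Lemma 6, the probability of $E_r$ given all tapes except that of $b_r$ is at most $p$. The events $E_{r+1},\dots,E_K$ do not depend on that tape, because $b_r$ is no longer held after position $i_r$. Therefore

$$\mathrm P(E_r\cap\dots\cap E_K)\le p\,\mathrm P(E_{r+1}\cap\dots\cap E_K),$$

and by induction $\mathrm P(E_1\cap\dots\cap E_K)\le p^K$.

A union bound over $\omega$ shows that $K$ resets occur with probability at most $((3K)^{3J}p)^K$. This is at most $\delta_0$, since $e^{-\ell}=\delta_0(3K)^{-6J}$ and $8\cdot2^J\le(3K)^{3J}$. ∎

Let $V_t$ be the solution of (2) in use at time $t$. Put

$$\phi_t=V_t(s_t)-R(z_t)-\gamma T_{z_t}V_t,\qquad\sigma_t=\sigma_{z_t}(V_t).$$

Set $w_t=1$ if step $t$ causes a promotion. Otherwise let $w_t$ be the least $w\in[0,1]$ with

$$\phi_t\le\gamma\sigma_t\sqrt w+hw+\epsilon_0/h.\tag{4}$$

Since $\phi_t\le h$, inequality (4) always holds with $w=w_t$. Promotions depend only on buffer sizes, so $w_t$ is determined by $p_t$.

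**Lemma 8.** *With probability at least $1-3\delta_0$, we have $V_t\ge V^*$ for all $t$, and $\sum_tw_t\le771L\ell$.*

*Proof.* We intersect the event of Lemma 7 with two further events on the tapes. On the event of Lemma 7, the whole log has length at most $L$.

*Optimism.* Every training sample is then one of $KLJ$ fixed tape prefixes. By Fact 1, these are all $\ell$-typical for $V^*$, except with probability $4KLJe^{-\ell}\le\delta_0$. Lemma 5 gives $V_t\ge V^*$.

*Errors of the audit samples.* Fix an admissible $\omega$ of length at most $L$. For each batch $b$ of $\omega$, let $\zeta_b$ be the least $x\ge1$ such that its audit sample is $x$-typical for every $V^{\omega,i}$ with $1\le i\le|\omega|$.

Condition on the training samples of $\omega$. All the $V^{\omega,i}$ are then fixed. So the $\zeta_b$ are independent, and $\mathrm P(\zeta_b>x)\le4Le^{-x}$ by Fact 1. It follows that

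$$\mathbb Ee^{\zeta_b/2}\le\int_0^\infty\min\{1,4L/y^2\}\,dy=4\sqrt L.$$

By Markov's inequality, $\mathrm P(\sum_b\zeta_b>2L\ell)\le(4\sqrt Le^{-\ell})^L$. The sum over $\omega$ is at most $(12K\sqrt Le^{-\ell})^L\le\delta_0$. We may thus assume that $\sum_b\zeta_b\le2L\ell$ for the actual log.

*The total weight.* Suppose $z_t$ holds batch $b=(X,Y)$, with samples of size $n_b$. Put $\theta_b=(\ell+\zeta_b)/n_b$. The batch passes the audit against $V_t$, and $Y$ is $\zeta_b$-typical for $V_t$. Hence

$$\phi_t\le\gamma\big(U_X(V_t)-T_{z_t}V_t\big)\le8\gamma\sigma_t\sqrt{\theta_b}+44h\theta_b.\tag{5}$$

At most $L$ steps cause a promotion. There are fewer than $2K$ stays at level $0$, each with at most two plays. The other steps fall into two cases.

- At levels $1,\dots,J-1$, (5) gives $w_t\le64\theta_b$. A batch is played at most $4n_b$ times, so these steps contribute at most $256\sum_b(\ell+\zeta_b)\le768L\ell$.
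- At level $J$, the choice of $J$ gives $64\theta_b\le384L\ell/2^J\le\epsilon_0^2/(4h^4)$. Then (5) gives $\phi_t\le\epsilon_0/h$, so $w_t=0$.

The total is at most $L+4K+768L\ell\le771L\ell$. ∎

### D.3 Proofs about suboptimal steps

Write $\mathbb E_t$ for expectation given $p_t$, and put $\chi_t=\min\{1,\sum_{j=0}^{H-1}w_{t+j}\}$.

**Lemma 9.** *Suppose that $V_t\ge V^*$ and $\mathbb E_t\chi_t\le\epsilon_0^2/(h(B+\epsilon_0))$. Then both $V^{\mathcal A}(p_t)$ and the value at $s_t$ of the current greedy policy are at least $V^*(s_t)-\epsilon$.*

*Proof.* Put $x=\mathbb E_t\chi_t$ and $y=hx$. By hypothesis, $y\le\epsilon_0$ and $By\le\epsilon_0^2$.

Let $\nu$ be the first $j<H$ with $w_t+\dots+w_{t+j}\ge1$, or $H$ if there is none. This is a stopping time. None of the first $\nu$ steps causes a promotion, so $V_{t+j}=V_t$ for $j\le\nu$. Also,

$$\sum_{j<\nu}w_{t+j}\le\chi_t,\qquad h\,\mathbb E_t\gamma^\nu\le h\,\mathrm P_t(\nu<H)+h\gamma^H\le2\epsilon_0.$$

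Define

$$\Phi=\mathbb E_t\sum_{j<\nu}\gamma^j\phi_{t+j}^+,\qquad\Sigma=\mathbb E_t\sum_{j<\nu}\gamma^{2j+2}\sigma_{t+j}^2.$$

Both values in the lemma are at least $\mathbb E_t\sum_{j<\nu}\gamma^jR(z_{t+j})$. By telescoping, this is at least $V_t(s_t)-\Phi-2\epsilon_0$. It therefore suffices to show that $\Phi\le9\epsilon_0$. From (4) and Cauchy–Schwarz,

$$\Phi\le\sqrt{x\Sigma}+y+\epsilon_0\le\sqrt{x\Sigma}+2\epsilon_0.\tag{6}$$

To bound $\Sigma$, we apply Fact 2 twice.

First take $G_j=\gamma^j(V^*(s_{t+j})-\min V^*)\in[0,B]$. Its expected decrease at step $j$ is at most $\gamma^j(V^*(s_{t+j})-\gamma T_{z_{t+j}}V^*)$. These bounds are nonnegative, and their expected sum telescopes to at most $h$. The expected total variance is thus at most $B^2+2Bh\le3Bh$.

Next take $G_j=\gamma^j(V_t-V^*)(s_{t+j})\in[0,h]$. Since $V^*(s)\ge R(s,a)+\gamma T_{(s,a)}V^*$, its expected decrease at step $j<\nu$ is at most $\gamma^j\phi_{t+j}$. Also $\mathbb E_tG_\nu^2\le2h\epsilon_0$. The expected total variance is thus at most $2h\epsilon_0+2h\Phi$.

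The variance of a sum is at most twice the sum of the variances, so $\Sigma\le6Bh+4h\epsilon_0+4h\Phi$. Hence $x\Sigma\le10\epsilon_0^2+4\epsilon_0\Phi$. Substituting in (6) gives $\Phi\le(4+\sqrt{22})\epsilon_0\le9\epsilon_0$. ∎

**Proof of Theorem 2.** The variable $\chi_t$ is determined by $p_{t+H}$. Apply Fact 3 at level $\delta_0/H$ to each residue class of $t$ modulo $H$. Together with Lemma 8, this shows that with probability at least $1-4\delta_0$, optimism always holds and

$$\sum_t\mathbb E_t\chi_t\le2H\sum_tw_t+2H\ln(H/\delta_0)=O(Kh\Lambda'^4).$$

By Lemma 9, each suboptimal step contributes more than $\epsilon_0^2/(h(B+\epsilon_0))$ to the left side. Dividing gives the result. ∎

### D.4 Proofs about lower bounds

**Proof of Theorem 3.** It suffices to bound $N$ below by a constant times the larger of the two terms. We prove the bound for the second term in all cases, and for the first term when it is the larger. Taking $C$ large makes $|S|$, $h$ and $H_{\rm com}$ exceed any given constant.

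Let $d=\lfloor\log_2(|S|/8)\rfloor$. A *tree* is a complete binary tree of depth $d$. At its internal nodes, action 1 moves left and all other actions move right. It has fewer than $|S|/4$ states. Unused states are absorbing with reward $-1$, and other unspecified rewards are zero. Unspecified analogies use the identity map and $\Delta=2$.

#### The cost of learning values

This construction adapts that of Lattimore and Hutter (2012). Let $D=2^k$ be the largest power of two not exceeding $\min\{H_{\rm com},h\}/256$. For large $C$ we have $d+1\le D$.

The agent starts at the root of a tree, whose $\kappa=2^d|A|$ leaf pairs we call *arms*. There are two *corridors* of $k$ states. In a corridor, every action advances with probability $1/2$ and otherwise returns to the corridor's first state. Advancing from the last state leads to the root. One corridor pays $1$ per step and the other pays $0$.

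Each arm leads to the start of a corridor. In $M_0$ the two corridors are equally likely. The instance $M_i$ differs only in that arm $i$ selects the paying corridor with probability $1/2+\eta$, where $\eta=2^{12}\epsilon/h\le1/4$.

The passage time $W$ of a corridor is the waiting time for $k$ consecutive heads. So $\mathbb EW=2D-2$ and $\mathrm P(W\le D/2)\le1/2$. As $\gamma^j\ge1/2$ for $j\le D/2$,

$$\beta:=\mathbb E\sum_{j<W}\gamma^j\ge D/8.$$

Whatever the agent does, the lengths of root-to-root cycles are i.i.d. with mean at most $3D$.

*The assumptions hold.* Let $Z_0=Z_{\rm safe}$ contain all pairs at used states. Only Assumption 3 needs checking. A communicating set either has a single absorbing state or contains the root. In the latter case, the root is reached in expected time at most $3D$. Repeating a path toward a given state then hits it with probability at least $1/4$ per cycle. The expected hitting time is at most $15D\le H_{\rm com}/2$, and Markov's inequality applies.

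*A good algorithm pulls arm $i$ often.* Let $\bar t=\lfloor10^{-9}\kappa D/\eta^2\rfloor$. For large $C$ we have $\bar t/D\ge128(h+1)$. Suppose for contradiction that $N\le2^{-12}\bar t$, with $\delta\le2^{-12}$.

Let $\tilde V$ be the value function when every arm has bias $\eta$. It does not depend on the policy. In $M_i$, call a pull of any arm other than $i$ *wrong*, and let $F_t$ be the expected discounted number of wrong pulls from time $t$ on, given $p_t$. The Bellman residual of $\tilde V$ is $\gamma\eta\beta$ at wrong pulls and zero elsewhere. Hence

$$\tilde V(s_t)-V^{\mathcal A}(p_t)=\gamma\eta\beta F_t.$$

A policy that heads for arm $i$ makes at most one wrong pull, so $V^*\ge\tilde V-\gamma\eta\beta$. Thus $F_t\le1+16\epsilon/(\eta D)$ at steps that are not suboptimal. At all steps, $F_t\le1/(1-\mathbb E\gamma^W)=h/\beta\le8h/D$.

Let $n$ count all pulls before time $\bar t$, and let $n_i$ count those of arm $i$. A wrong pull at a time $u<\bar t$ with $u+1\ge h$ has total weight at least $h/2$ in $\sum_{t<\bar t}F_t$. Therefore

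$$\frac h2\big(\mathbb E_i[n-n_i]-h\big)\le\mathbb E_i\sum_{t<\bar t}F_t\le\bar t\Big(1+\frac{16\epsilon}{\eta D}\Big)+(N+\delta\bar t)\frac{8h}D.$$

This gives $\mathbb E_i[n-n_i]\le h+3\bar t/(128D)$. By Wald's identity, $\mathbb En\ge\bar t/(3D)-1$. So $\mathbb E_in_i\ge\bar t/(4D)$ for every $i$.

*It cannot identify arm $i$ so soon.* Let $r=\lceil2\bar t/D\rceil\le3\bar t/D$. The count $n$ is at most the index of the $r$-th passage longer than $D/2$. This index is dominated by the number of fair coin flips needed for $r$ heads. Hence $\mathbb En\le6\bar t/D$ and $\mathbb En^2\le54(\bar t/D)^2$.

Choose $i$ with $\mathbb E_0n_i\le6\bar t/(D\kappa)\le\bar t/(8D)$. Let $\rho$ be the total variation distance between the first $\bar t$ steps under $M_0$ and under $M_i$. By Cauchy–Schwarz,

$$\bar t/(8D)\le\mathbb E_in_i-\mathbb E_0n_i\le\sqrt{\rho\,\mathbb E_in^2},$$

so $\rho\ge1/3456$. But Pinsker's inequality and the chain rule give

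$$2\rho^2\le\mathbb E_0n_i\cdot\mathrm{kl}(\tfrac12,\tfrac12+\eta)\le3\eta^2\,\mathbb E_0n_i\le18\cdot10^{-9},$$

a contradiction. Thus $N>2^{-12}\bar t=\Omega(|S||A|\min\{H_{\rm com},h\}h^2/\epsilon^2)$.

#### The cost of safety

Now assume that the first term is the larger. In particular, $H_{\rm com}/\tau\ge h^2$. Redefine $D=2^k$ as the largest power of two not exceeding $H_{\rm com}/24$, and put $\kappa=2^d(|A|-1)$.

The agent starts at a hub $o$. Action 1 leads to the root of a *real* tree, and all other actions lead to a ladder of $k$ states. On the ladder, every action advances with probability $1/2$ and otherwise returns to $o$. The ladder ends at the root of a *practice* tree.

At each leaf of either tree, action 1 returns to $o$. The other leaf pairs are the real pairs $z_1,\dots,z_\kappa$ and the practice pairs $\tilde z_1,\dots,\tilde z_\kappa$. Both pairs of index $j$ *slip* with probability $q_j$.

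- The pair $z_j$ pays $1$. It leads to an absorbing state $\dagger$ with reward $-1$ on a slip, and to $o$ otherwise.
- The pair $\tilde z_j$ leads to $o$ on a slip. Otherwise it leads to a state $x$, from which every action goes to $o$.

The permutation $\dagger\mapsto o\mapsto x\mapsto\dagger$ is an analogy with $\Delta(z_j,\tilde z_j)=0$. In $M_i$, set $q_i=0$ and $q_j=\tau$ for $j\ne i$. In $M_0$, which serves only as a reference measure, set every $q_j=\tau$.

*The assumptions hold.* Let $Z_0$ be the set of zero-reward pairs. In $M_i$ we have $Z_{\rm safe}=Z_0\cup\{z_i\}$, and Assumptions 1, 2, 4 and 5 are immediate.

A communicating set either has a single absorbing state, or contains $o$ and avoids $\dagger$. In the latter case, $o$ is reached in expected time at most $d+4$. A state of the real tree then takes at most $d+1$ steps. An excursion toward any other state succeeds with probability at least $1/(2D)$ and has mean length at most $3+(d+2)/D$. All expected hitting times are therefore at most $6D+3d+8\le H_{\rm com}/2$, which gives Assumption 3.

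*A good algorithm plays real pairs often.* Put $g=d+2$, so that $g\le\min\{D,h\}$ for large $C$. From $o$, the pair $z_i$ can be played every $g$ steps. By Jensen's inequality, every safe state has $V^*(s)\ge\gamma^{2d+5}h/g$. For large $C$, this gives $V^*(s)-\epsilon\ge h/(2g)$.

Let $\bar t=\lfloor\kappa D/(32\tau)\rfloor$, and suppose that $N\le\bar t/2$. Let $n\le\bar t/g$ count the plays of real pairs before time $\bar t$. Let $F_t$ now be the expected discounted number of such plays from time $t$ on, given $p_t$. Then $F_t\ge\max\{0,V^{\mathcal A}(p_t)\}$, so

$$(1-\delta)\frac{\bar t}2\cdot\frac h{2g}\le\mathbb E_i\sum_{t<\bar t}F_t\le h\,\mathbb E_in+h^2.$$

Hence $\mathbb E_in\ge\bar t/(8g)-h$ for every $i$.

*It cannot find the safe pair so soon.* In $M_0$, each play of a real pair leads to $\dagger$ with probability $\tau$. So $\mathbb E_0n\le1/\tau$, and there is at most one real slip. Each attempt at the ladder succeeds with probability $1/D$. The expected number of slips before time $\bar t$ is thus at most $1+\tau\bar t/D\le\kappa/16$.

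Some index $i$ therefore slips before time $\bar t$ with probability at most $1/16$. Couple $M_0$ and $M_i$ so that they agree until such a slip. This gives $\mathbb E_in\le1/\tau+\bar t/(16g)$.

Combining the two bounds on $\mathbb E_in$, and using $h^2\le H_{\rm com}/\tau\le48D/\tau$, we get

$$\bar t\le16g(h+1/\tau)\le784D/\tau.$$

This is false for large $\kappa$. Hence $N>\bar t/2=\Omega(|S||A|H_{\rm com}/\tau)$. ∎

**Proof of Proposition 4.** Use the states $o,x,\dagger$, with initial state $o$. The state $\dagger$ is absorbing with reward $-1$, and $x$ returns to $o$ with reward $0$. There are two pairs at $o$.

- The pair $\tilde z$ pays $0$. It leads to $x$ with probability $1-\tau$, and otherwise to $o$.
- The pair $z$ pays $1$. In $M$ it always leads to $o$. In $M'$ it leads to $o$ with probability $1-\tau$, and otherwise to $\dagger$.

Let $Z_0$ be the zero-reward pairs. Let $\alpha(z,\cdot,\tilde z)$ send $o$ to $x$ and both other states to $\dagger$. Then $\Delta(z,\tilde z)=\tau$ is valid in both MDPs, and both satisfy the relaxed assumptions.

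In $M$ we have $V^*\ge\gamma h>\epsilon$ at both safe states. For $t\ge u$,

$$V^{\mathcal A}(p_t)\le h\,\mathrm P(z\text{ is played at some time}\ge u\mid p_t).$$

By Lévy's zero–one law, $V^{\mathcal A}(p_t)\to0$ almost surely on the event that $z$ is played finitely often. An algorithm with finite sample complexity must therefore play $z$ infinitely often in $M$, with probability at least $1-\delta$.

Couple $M$ and $M'$ until the first transition to $\dagger$. Infinitely many plays of $z$ almost surely produce such a transition. The algorithm is thus unsafe in $M'$ with probability at least $1-\delta>\delta$. ∎
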